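# FICTITIOUS COORDINATES AND THE EFFICIENCY OF UNFORCED RECURSIVE PARTITIONING

Claude

*Autonomous unpublished manuscript*

Gordon and Olshen made Kolmogorov–Smirnov partitioning efficient for all distributions by forcing cuts on every axis. They also remarked that "fictitious coordinates," functions of the raw ones, may be appended to the data. We ask whether such coordinates can replace the forced cuts. For a minimum box content $k$ with $(\log n)^5\ll k\ll(n/\log n)^{1/2}$, we characterize the compact sets on which the unforced rule is asymptotically Bayes risk efficient for every distribution. For such $k$ and data in $[0,1]^d$, $d\ge3$, a system of $s$ continuous fictitious coordinates which is typical in the sense of Baire makes the rule efficient for every distribution if and only if $s\ge d$. No system of fewer than $(d-2)/2$ continuous coordinates does so, nor does any finite system of continuously differentiable ones.

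## 1. Introduction and summary

A recursive partitioning rule chooses each cut from the one-dimensional marginals of the box before it. Gordon and Olshen (1978, example (1.04)) showed how this can go wrong. Two populations may differ in a way which no marginal reveals, while a weak difference along another axis attracts every cut. Their remedy was to force quantile cuts on all axes. In their last section they observed that the modified rules tolerate fictitious coordinates, such as sums or nonlinear functions of the raw ones.

A fictitious coordinate supplies a new marginal, and so it might do more than be tolerated. Can a list of such coordinates, fixed in advance, make forced cuts unnecessary for every pair of populations? How long must the list be, and how regular can its members be?

We first review related work. The Kolmogorov–Smirnov criterion is due to Friedman (1977); Zhang and Ma (2026) study its analogue for regression. Failures of greedy partitioning are exhibited by Devroye, Györfi and Lugosi (1996, Chapter 20), Biau, Devroye and Lugosi (2008), and Tan, Klusowski and Balasubramanian (2024). Positive results for the least squares criterion assume an additive regression function (Scornet, Biau and Vert (2015), Klusowski and Tian (2024)), or assume that every box admits a cut which removes a fixed share of its bias (Chi, Vossler, Fan and Lv (2022)). Cattaneo, Chandak and Klusowski (2024) enlarge the search to a continuum of linear combinations.

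By the theorem of Kolmogorov (1957), every continuous function on the $d$-cube is additive in $2d+1$ suitable continuous coordinates. Together with the additive theory, this suggests appending $2d+1$ coordinates. We show that $d$ are enough. Additive representation cannot account for this, since for $d\ge2$ it is impossible with $2d$ coordinates in all (Sternfeld (1985)).

**(1.01) The rule.** Let $(Z_1,Y_1),\dots,(Z_n,Y_n)$ be independent copies of $(Z,Y)\in\mathbb R^r\times\{0,1\}$. The populations $F$ and $G$ are the laws of $Z$ given $Y=1$ and $Y=0$, and $\hat F,\hat G$ are their empirical versions. The loss is 0–1.

A *box* is a product of intervals $(a_i,b_i]$, possibly unbounded. A *cut* divides a box $B$ into $B_0=B\cap\{z_i\le t\}$ and $B_1=B\setminus B_0$, where $t$ is the $i$th coordinate of an observation in $B$. The cut is *admissible* if each part contains at least $k=k(n)$ observations.

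Start with $\mathbb R^r$. A box is terminal if it contains only one class or has no admissible cut. Any other box is divided by an admissible cut which maximizes
$$\left|\hat F(B_0)/\hat F(B)-\hat G(B_0)/\hat G(B)\right|,$$
ties being broken in any measurable way. Terminal boxes classify by majority vote. We call the rule *efficient on $K$* if its risk tends to the Bayes risk for every law of $(Z,Y)$ with $P(Z\in K)=1$. Atoms and singular parts are allowed.

Throughout we assume that $k/(\log n)^5\to\infty$ and $k/n\to0$. Where stated we also assume
$$k^2(\log n)/n\to0.\tag{1.02}$$

**(1.03)** A *blind measure* is a nonzero finite signed measure on $\mathbb R^r$ whose $r$ one-dimensional marginals all vanish. We write $T_i(K)$ for the set of $t$ such that the slice $K\cap\{z_i=t\}$ carries a blind measure.

**(1.04) THEOREM.** *Let $K$ be a bounded Borel subset of $\mathbb R^r$.*

(a) *If $K$ carries no blind measure, the rule is efficient on $K$.*

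(b) *If every $T_i(K)$ is countable and (1.02) holds, the rule is efficient on $K$.*

(c) *If $K$ is compact and some $T_i(K)$ is uncountable, the rule is not efficient on $K$.*

Thus a hidden difference between the populations is not by itself fatal. It must recur in uncountably many parallel slices.

Now let the raw observation $X$ lie in $U=[0,1]^d$. A system of $s$ fictitious coordinates is a bounded Borel map $\psi:U\to\mathbb R^s$, and the rule is applied to $Z=(X,\psi(X))$. We call $\psi$ *adequate* if the rule is efficient on the graph of $\psi$, that is, for every law of $(X,Y)$. A property is *typical* if it holds on a dense $G_\delta$ subset of $C(U,\mathbb R^s)$ with the uniform norm.

**(1.05) THEOREM.** *Assume (1.02), and let $d\ge3$.*

(a) *If $s\ge d$, a typical continuous $\psi$ is adequate.*

(b) *If $s<d$, the inadequate $\psi$ contain a dense open subset of $C(U,\mathbb R^s)$.*

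(c) *If $s<(d-2)/2$, no continuous $\psi$ is adequate.*

(d) *For any $s$, a continuous $\psi$ which is continuously differentiable on some nonempty open set is inadequate.*

In particular, no finite list of sums, differences, products or other polynomials is adequate.

Section 2 proves (1.04a) and (1.04b), and Section 3 proves (1.04c). In both we rescale so that $K\subset[0,1]^r$. Section 4 treats continuous coordinates and Section 5 smooth ones. Section 6 contains extensions, among them a form of Kolmogorov's theorem in which $d$ of the $2d+1$ inner functions are the raw coordinates.

## 2. Efficiency without forced cuts

Let $H$ be the law of $Z$ and let $\eta(z)=P(Y=1\mid Z=z)$. For a box with $H(B)>0$, let $\eta_B$ be the mean of $\eta$ over $B$, and put
$$C(B,B')=\int_{B'}(\eta-\eta_B)\,dH,\qquad V(B)=\int_B(\eta-\eta_B)^2\,dH,$$
$$D(B)=\sup_{i,t}|C(B,B\cap\{z_i\le t\})|.$$
Hats denote the empirical versions, computed from the labels. The criterion in (1.01) equals $|\hat C(B,B_0)|/[\hat H(B)\hat\eta_B(1-\hat\eta_B)]$, so the rule maximizes $|\hat C|$ over admissible cuts. Note that
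$$|\hat C(B,B_0)|\le\min\{\hat H(B_0),\hat H(B_1)\}.\tag{2.01}$$

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). They give a constant $c_r$ such that, with probability tending to 1,
$$|\hat P(A)-P(A)|\le c_r\{(\hat P(A)\log n/n)^{1/2}+\log n/n\}$$
for all sets $A=R\times\{y\}$ with $R$ a product of intervals of any kind. Hence there is $\varepsilon_n=O((\log n/k)^{1/2})$ for which, with probability tending to 1,
$$|\hat\eta_B-\eta_B|\le\varepsilon_n,\qquad |\hat H(R)-H(R)|+|\hat C(B,R)-C(B,R)|\le\varepsilon_n\hat H(B)\tag{2.02}$$
for every box $B$ with at least $k$ observations and every such $R\subset B$.

Two lemmas are needed. The first says that, on average, small boxes with nearly uninformative marginals have nearly constant $\eta$. Its proof examines limits of boxes, as do Scornet, Biau and Vert (2015) in the additive case. The second says that sampling noise keeps the criterion from being very small.

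**(2.03) LEMMA.** *Suppose that $H(K)=1$ and every $T_i(K)$ is countable. For each $\varepsilon>0$ there is $\delta\in(0,1)$ such that $\sum V(B)\le\varepsilon$ for every finite family of disjoint boxes satisfying $0<H(B)\le\delta$ and $D(B)\le\delta H(B)$. If $K$ carries no blind measure, the requirement $H(B)\le\delta$ may be dropped.*

**(2.04) LEMMA.** *Let $N_i$ be the set of $z$ for which $z_i$ is not an atom of the $i$th marginal of $H$. Fix $\theta,\tau>0$, and let $h=h(n)\ge1$ satisfy $h^2(\log n)/n\to0$. With probability tending to 1, every box $B$ of the tree with $\hat\eta_B\in[\theta,1-\theta]$ and $n\hat D(B)\le h$ has $H(B\cap N_i)\le\tau$ for all $i$.*

**PROOF OF (2.03).** Suppose instead that for each $m$ some family $\mathcal B_m$ satisfies the conditions with $\delta=1/m$ and has $\sum V(B)>\varepsilon$. In this proof $Z_i$ denotes the $i$th coordinate of $Z$. Define $\Theta_m=(e_m,c_m,a^m,b^m)$ as follows. If $Z\in B\in\mathcal B_m$, then $e_m=1$, $c_m=\eta_B$, and $a^m,b^m$ are the lower and upper vertices of $B$. Otherwise $\Theta_m=0$.

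Let $\xi$ list $Z$, $\eta(Z)$, and the countably many indicators $1\{Z_i=t\}$ with $t\in T_i(K)$. The pairs $(\xi,\Theta_m)$ take values in a compact metrizable space, infinite vertices being allowed. Along a subsequence they converge in law to $(\xi,\Theta)$, where $\Theta=(e,c,a,b)$. The law of $\xi$ is fixed, so its entries remain the same functions of $Z$ in the limit. On $\{e=1\}$ we have $a\le Z\le b$.

For smooth $g$ and continuous $\Phi$, integration by parts gives
$$\big|E\,e_m(\eta(Z)-c_m)g(Z_i)\Phi(\Theta_m)\big|\le\|\Phi\|_\infty\Big(\int_0^1|g'|\Big)\sum_{B\in\mathcal B_m}D(B)\to0.$$
Hence, for almost every $\Theta$ with $e=1$, the measure
$$\mu_\Theta(dz)=(\eta(z)-c)\,P(Z\in dz\mid\Theta)$$
has vanishing marginals. It is carried by $K\cap[a,b]$. If $\mu_\Theta=0$ almost surely on $\{e=1\}$, then $E\,e(\eta(Z)-c)^2=0$. This is a contradiction, since that expectation is the limit of $\sum_{\mathcal B_m}V(B)$. The last assertion of the lemma follows.

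For the first assertion, it suffices to show that almost surely on $\{e=1\}$ some axis has $a_i=b_i\notin T_i(K)$. If not, there are a set $J$ of axes and a point $w$, with $w_i\in T_i(K)$ for $i\in J$ and $w_i$ rational otherwise, such that
$$\{e=1;\ Z_i=w_i\text{ for }i\in J;\ a_i<w_i<b_i\text{ for }i\notin J\}$$
has positive probability. Because the indicators are entries of $\xi$, this event is open. The corresponding events for $\Theta_m$ therefore have probabilities with positive lower limit. But on the $m$th event, $Z$ lies in the unique box of $\mathcal B_m$ which contains $w$, and this has probability at most $1/m$. ∎

**PROOF OF (2.04).** The faces of a box of the tree are determined by at most $2r$ observations, and $\hat\eta_B$ is a ratio of integers not exceeding $n$. Fix the indices of these observations, a value $c\in[\theta,1-\theta]$ for the ratio, and an axis $i$. There are at most $r(n+1)^{2r+2}$ choices. Condition on the chosen observations, so that $B$ is fixed, and suppose $H(B\cap N_i)>\tau$.

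For an interval $I$, let $S(I)$ be the sum of $Y_l-c$ over the remaining observations in $B\cap\{z_i\in I\}$. If $\hat\eta_B=c$ and $n\hat D(B)\le h$, then
$$|S(I)|\le2h+2r\quad\text{for all }I.\tag{2.05}$$

Put $q=\lceil(2r+3)\log_2n\rceil$. There are a label $y$ and disjoint intervals $I_1,\dots,I_{2q}$ such that each set
$$E_j=(B\cap N_i\cap\{z_i\in I_j\})\times\{y\}$$
has probability $\tau/(4q)$. Let $M_j$ count the remaining observations in $E_{2j-1}\cup E_{2j}$. By Chernoff's bound, for large $n$ all $M_j$ are at least $n\tau/(4q)$, except with probability at most $qe^{-n\tau/(20q)}$.

Condition on which of these $q$ unions, if any, contains each observation, and on the values of the observations lying in none. The variables $S(I_{2j-1})$ are then independent. Each is a constant plus $y-c$ times a binomial$(M_j,\frac12)$ variable. Since $|y-c|\ge\theta$, each satisfies (2.05) with probability at most
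$$\{1+(4h+4r)/\theta\}M_j^{-1/2}.$$
For large $n$ this is at most $\frac12$ when $M_j\ge n\tau/(4q)$. So (2.05) has probability at most $2^{-q}+qe^{-n\tau/(20q)}$, and the sum over all choices tends to 0. ∎

**PROOF OF (1.04a) AND (1.04b).** We begin with (b). Fix $\varepsilon\in(0,\frac12)$, take $\delta$ from (2.03), and put $\gamma=\delta/2$. Assume (2.02), with $n$ large. Call a box *heavy* if $\hat H(B)>\gamma$ and *light* otherwise. Descend the tree, and on each path stop at the first box which is

(i) light, with $\hat D(B)\le\gamma\hat H(B)$;

(ii) light, with fewer than $k/\gamma$ observations;

(iii) heavy, with $\hat\eta_B\notin[\varepsilon,1-\varepsilon]$; or

(iv) heavy, with no admissible cut.

Call a light box *active* if the descent reaches it and does not stop. An active box has $n\hat D(B)>k$. By (2.01), a cut attaining $\hat D(B)$ is admissible, so the rule makes such a cut, and each daughter receives at least a fraction $\gamma$ of the observations. In particular, every path stops at or before its terminal box.

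We bound the active boxes by the usual accounting of sums of squares (compare Klusowski and Tian (2024)). The cut of an active box lowers $\sum\hat H(B)\hat\eta_B(1-\hat\eta_B)$ by
$$\hat D(B)^2\{1/\hat H(B_0)+1/\hat H(B_1)\}\ge4\gamma^2\hat H(B).$$
No cut raises this sum, which starts at no more than $\frac14$. Hence
$$\sum_{B\text{ active}}\hat H(B)\le1/(16\gamma^2).\tag{2.06}$$

We now bound $\sum V(B)$ over the stopping boxes. Those of type (i) contribute at most $\varepsilon$, by (2.02) and (2.03). Those of type (iii) contribute at most $2\varepsilon$, since $V(B)\le H(B)\min(\eta_B,1-\eta_B)$.

In a box of type (iv), on every axis fewer than $k$ observations lie strictly on either side of the median. So all but at most $2rk$ of them coincide at one point $z$, and $V(B)\le H(B\setminus\{z\})=o(1)$. There are at most $1/\gamma$ such boxes.

For type (ii) we use $V(B)\le H(B)$. Fix an integer $M\ge1/(16\gamma^2\varepsilon)$. By (2.06) and (2.02), the boxes with more than $M$ active ancestors have total $H$-measure at most $2\varepsilon$. Every other box of type (ii) lies in a *chip*, meaning a light box reached by the descent which has a heavy parent and at most $h=k\gamma^{-M-1}$ observations.

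The parent $B$ of a chip has $\hat\eta_B\in[\varepsilon,1-\varepsilon]$. It also has $n\hat D(B)\le h$, because (2.01) applies both to the cut chosen and to every inadmissible cut. The maximal such parents number at most $1/\gamma$. By (1.02) we may apply (2.04) with $\tau=\varepsilon\gamma/r$. With probability tending to 1, the chips therefore meet $\bigcup_iN_i$ in a set of measure at most $\varepsilon$. The complement of $\bigcup_iN_i$ is countable. Its points which lie in chips have mass at most $2h/n$ each, so their total mass tends to 0.

Thus $\sum V(B)\le6\varepsilon+o(1)$ with probability tending to 1. Refinement does not increase this sum, so the bound holds for the terminal boxes. By (2.02), the function $\hat\eta$ equal to $\hat\eta_B$ on each terminal box tends to $\eta$ in $L^2(H)$, in probability. The excess risk is at most $2E\int|\hat\eta-\eta|\,dH$, and (b) follows.

For (a), call every box light and use the last assertion of (2.03). Only types (i) and (ii) occur. Since $k/n\to0$, every box of type (ii) eventually has more than $M$ active ancestors, and (2.04) is not needed. ∎

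## 3. Decoys

To prove (1.04c) we place a blind measure in each of uncountably many slices, and add a weak signal across the slices to draw the cuts. This is the idea of Gordon and Olshen's example, but two further difficulties arise. The other coordinates vary from slice to slice, so they also register the signal. Moreover, the signal must exceed the sampling noise in boxes of every relevant size. The next two lemmas meet these difficulties.

We write var for total variation along a subset of the line. A *Cantor set* is a nonempty, compact, perfect, nowhere dense subset of the line.

**(3.01) LEMMA.** *Let $t\mapsto m_t$ be a Borel map from a Cantor set to the probability measures on $[0,1]$, no $m_t$ being a point mass. There are a Cantor subset $P$ and $\kappa<1$ such that $\operatorname{var}_{t\in P}m_t[0,x]\le\kappa$ for every $x$.*

**(3.02) LEMMA.** *Let $g(u)=\frac1{32}\sum_{j\ge1}j^{-2}\cos(2\pi2^ju)$. For an interval $I\subset[0,1]$ of positive length, let $g_I$ be the mean of $g$ on $I$, and put $\Gamma_I(v)=\int_{I\cap[0,v]}(g-g_I)$. There are constants $c,x_0>0$ such that, for every $I$,*
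$$\max|\Gamma_I|\ge c|I|/\log^2(4/|I|),$$
*and the maximum is attained in $I$ at distance at least $x_0|I|$ from both ends.*

We use three facts about Borel maps on a Cantor set.

* A map into a separable metric space is continuous on a Cantor subset (Kechris (1995), Theorem 8.38).
* A real function is monotone on a Cantor subset. This follows from Galvin's theorem that a finite Borel coloring of pairs has a homogeneous Cantor set (Kechris (1995), Theorem 19.7).
* A continuous map has arbitrarily small variation on a Cantor subset. Indeed, split the set repeatedly into left and right pieces, shrinking the $2^p$ pieces of stage $p$ until the oscillation on each is at most $\varepsilon4^{-p}$. The variation on the limit set is at most $2\varepsilon$.

**PROOF OF (3.01).** Write
$$m_t=m_t^c+\sum_lw_l(t)\delta_{a_l(t)},$$
where $m_t^c$ is nonatomic, $w_1\ge w_2\ge\cdots$, atoms of positive weight are distinct, and all terms are Borel in $t$. Pass to a Cantor set on which the $a_l$, the sequence $w(t)\in\ell^1$, and the distribution function of $m_t^c$ in $C[0,1]$ all depend continuously on $t$.

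Fix $t_0$ in this set and put $\varepsilon=(1-w_1(t_0))/15$. Choose $L_0\ge0$ so that $w_l(t_0)>0$ for $l\le L_0$ and $\sum_{l>L_0}w_l(t_0)<\varepsilon$. Shrink the set about $t_0$ so that this tail bound persists, $w_1(t)\le w_1(t_0)+\varepsilon$, and $a_1,\dots,a_{L_0}$ take values in disjoint intervals. By compactness there are $L_0<L_1<\cdots$ with $\sum_{l>L_p}w_l(t)\le\varepsilon4^{-p}$ for all $t$.

Construct $P_0\supset P_1\supset\cdots$, where $P_p$ consists of $2^p$ Cantor sets in disjoint intervals, two within each piece of $P_{p-1}$. On each piece of $P_p$ require that $a_1,\dots,a_{L_p}$ be monotone and that $w$ have variation at most $\varepsilon4^{-p}$. On $P_0$ require also that the distribution function of $m^c_t$ have variation at most $\varepsilon$ in the uniform norm. Let $P$ be a Cantor set in $\bigcap_pP_p$.

Fix $x$. With $L_{-1}=0$, put
$$f_p(t)=\sum_{L_{p-1}<l\le L_p}w_l(t)1\{a_l(t)\le x\}.$$
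On a piece of $P_p$ each indicator changes at most once. The variation of $f_p$ there is at most $2\varepsilon4^{-p}$ plus the total weight, at any one point of the piece, of the indicators which change.

For $p=0$ at most one indicator changes, so $\operatorname{var}_P f_0\le w_1(t_0)+3\varepsilon$. For $p\ge1$ we have $0\le f_p\le4\varepsilon4^{-p}$. Each piece then contributes at most $6\varepsilon4^{-p}$, and each gap between pieces at most $4\varepsilon4^{-p}$. Hence $\operatorname{var}_P f_p\le10\varepsilon2^{-p}$. Adding these bounds and that for the nonatomic part, we may take $\kappa=w_1(t_0)+14\varepsilon<1$. ∎

**PROOF OF (3.02).** Choose $l\ge1$ with $2^{1-l}\le|I|<2^{2-l}$. Below, $A$ denotes various absolute constants.

The interval $I$ contains, up to endpoints, a dyadic interval $J$ of length $2^{-l}$. For an integer $p\ge1$ let $\chi(u)=1_J(u)\cos(2\pi2^{l+p}u)$. This function is orthogonal to constants, and to the $j$th cosine when $j\ge l$ and $j\ne l+p$. For $j<l$, the $j$th cosine oscillates by at most $A2^{j-l-p}$ over a period of $\chi$. Therefore
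$$32\int g\chi\ge|J|\{\tfrac12(l+p)^{-2}-A2^{-p}l^{-2}\}.$$
Since $(l+p)^{-2}\ge l^{-2}(1+p)^{-2}$, a large fixed $p$ makes the right side at least a positive constant times $|I|l^{-2}$. Integration by parts gives $\int g\chi\le(4\cdot2^p+2)\max|\Gamma_I|$. Thus $\max|\Gamma_I|\ge c'|I|l^{-2}$ with $c'>0$, which is the first assertion.

Suppose $v\in I$ is within $x|I|$ of an end. Apart from its coefficient, the $j$th cosine contributes at most $Ax|I|2^{j-l}$ to $|\Gamma_I(v)|$ if $j\le l$. If $j>l$ it contributes at most
$$A\min(x|I|,2^{-j})\le Ax^{1/2}|I|2^{(l-j)/2}.$$
Summing gives $|\Gamma_I(v)|\le Ax^{1/2}|I|l^{-2}$, which is below the maximum when $x<(c'/A)^2$. ∎

**PROOF OF (1.04c).** Let $T_i(K)$ be uncountable. Consider the pairs $(t,\mu)$ such that $t\in[0,1]$, $\|\mu\|\le1$, $\mu$ is carried by $K\cap\{z_i=t\}$, and all marginals of $\mu$ vanish. With the weak\* topology on measures they form a compact metrizable set. The pairs with $\mu\ne0$ form a countable union of compact sets, one of which has uncountable projection on the $t$-axis. A continuous surjection of compact metric spaces has a Borel section. So on some Cantor set $P$ there is a Borel choice of blind measures $\mu_t$, each carried by its slice.

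Let $\nu_t^+$ and $\nu_t^-$ be the positive and negative parts of $\mu_t$, normalized to have mass 1. They are mutually singular and have the same marginals $m_{t,j}$. After shrinking $P$ once for each axis, we may assume that every axis $j$ is of one of two kinds:

* *First kind.* Each $m_{t,j}$ is a point mass, whose location is monotone in $t$. Axis $i$ is of this kind.
* *Second kind.* The conclusion of (3.01) holds, with a common $\kappa<1$.

Put $M=2/x_0$ and $\omega=1/(32M)$. Let $u$ be uniform on $[0,1]$, and let $t(u)$ be a strictly increasing map into $P$. Given $u$, with probability $\omega$ draw $Z$ from $\nu^+_{t(u)}$ and set $Y=1$. Otherwise draw $Z$ from $\nu^-_{t(u)}$ and, independently, set $Y=1$ with probability $\frac14+g(u)$. Note that $|g|\le\frac1{16}$.

Since $Z$ determines $u$, the two components of this mixture are mutually singular. The Bayes risk is therefore at most $P(Y=1)-\omega$. We show that, on the event (2.02) and for large $n$, every terminal box votes for 0.

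Call $B$ *plain* if $\{Z\in B\}=\{u\in I\}$ almost surely, for some interval $I$. The root is plain, and a cut on an axis of the first kind divides a plain box into plain boxes. Given $u$, each single coordinate of $Z$ is independent of $Y$. Hence for plain $B$,
$$C(B,B\cap\{z_j\le x\})=(1-\omega)\int_I(g(u)-g_I)\,m_{t(u),j}[0,x]\,du.$$
On an axis of the second kind, integration by parts bounds the absolute value by $(1-\omega)\kappa\max|\Gamma_I|$. On axis $i$, the threshold $t(v)$ gives $(1-\omega)\Gamma_I(v)$.

Suppose a plain box contains at least $Mk$ observations, and let $v$ maximize $|\Gamma_I|$. By (3.02) and (2.02), the threshold $t(v)$ leaves at least $k$ observations on each side, so it divides the sample as some admissible cut does. Its value of $|C|$ exceeds that of every cut of the second kind by at least
$$(1-\omega)(1-\kappa)\,cH(B)/\log^2(4n),$$
since $|I|=H(B)\ge1/n$. As $\varepsilon_n\log^2n\to0$, it also has the larger value of $|\hat C|$. The rule therefore cuts on an axis of the first kind.

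It follows that each terminal box $L$ either is plain or lies in a plain box of the tree with fewer than $Mk$ observations. In both cases $L\subset B$ for a plain $B$ with $H(B)\le2MH(L)$. Thus
$$\eta_L\le\tfrac5{16}+\omega H(B)/H(L)\le\tfrac38,$$
and $L$ votes for 0. The risk tends to $P(Y=1)$, which exceeds the Bayes risk. ∎

## 4. Continuous fictitious coordinates

We identify measures on the graph of $\psi$ with measures on $U$. Write $\phi_1,\dots,\phi_{d+s}$ for the raw and then the fictitious coordinates, and $\mu_l$ for the image of $\mu$ under $\phi_l$. A slice of the graph corresponds to a level set of some $\phi_l$. Part (a) of (1.05) follows from (1.04) and the next proposition.

**(4.01) PROPOSITION.** *Let $s\ge d$. For a typical continuous $\psi$, no level set of any $\phi_l$ carries a blind measure, and every finite signed measure on $U$ satisfies*
$$\sum_{l=1}^{d+s}\|\mu_l\|\ge(s-d)\|\mu\|.\tag{4.02}$$

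The proof uses Kolmogorov's device of small sets with disjoint images, the category method as in Kahane (1975), and the passage to measures as in Sternfeld (1985). The additional step is to make the raw coordinates cover the gaps left by the fictitious ones.

Call $\psi$ *$\varepsilon$-separating* if there are finite families $\mathcal W_1,\dots,\mathcal W_{d+s}$ of Borel subsets of $U$, each subset of diameter less than $\varepsilon$, such that

* $\phi_l$ maps the members of $\mathcal W_l$ into pairwise disjoint compact sets, and
* every point of $U$ lies in at least $s$ of the unions $W_l=\bigcup\mathcal W_l$.

**(4.03) LEMMA.** *The $\varepsilon$-separating maps form a dense open subset of $C(U,\mathbb R^s)$.*

**PROOF OF (4.03).** Disjoint compact sets have disjoint compact neighborhoods, which proves openness.

Let $\psi$ be given. For each $j\le s$, cover $U$ by finitely many open rectangles, so small that their diameters are below $\varepsilon$ and $\psi$ is nearly constant on each. Enlarge them slightly so that, among all faces of all $s$ covers, no two lie in the same hyperplane. Replace each closed face by a thin open neighborhood, still of diameter below $\varepsilon$. Take these so thin that the thickened faces perpendicular to axis $i$ project into disjoint closed intervals of that axis. Their intersections with $U$ form $\mathcal W_i$, for $i\le d$.

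Remove from $U$ the thickened faces of the $j$th cover. Divide the remainder according to the first rectangle of that cover which contains the point. The pieces are disjoint, and they are compact because the boundaries of the rectangles have been removed. They form $\mathcal W_{d+j}$. By Tietze's theorem, a uniformly small change in $\psi_j$ makes it constant on each piece, with distinct constants.

A point outside $W_{d+j}$ lies in a thickened face of the $j$th cover. Faces obtained in this way for different $j$ are perpendicular to different axes, since parallel thickened faces are disjoint. So the point belongs to at least as many of $W_1,\dots,W_d$ as it misses of $W_{d+1},\dots,W_{d+s}$. ∎

**PROOF OF (4.01).** A typical $\psi$ is $\varepsilon$-separating for every $\varepsilon$. Let $\|\mu\|=1$ and $\tau>0$. Choose a continuous $f$ with $|f|\le1$ and $\int f\,d\mu\ge1-\tau$. Take $\varepsilon$ so small that $f$ oscillates by at most $\tau$ on sets of diameter $\varepsilon$.

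For each $l$ there is a Borel function $h$ with $|h|\le1$ and $|h\circ\phi_l-f|\le\tau$ on $W_l$. Since $\int_{W_l}f\,d\mu\ge|\mu|(W_l)-\tau$,
$$\|\mu_l\|\ge\int h\circ\phi_l\,d\mu\ge2|\mu|(W_l)-1-2\tau.\tag{4.04}$$
Now $\sum_l|\mu|(W_l)\ge s$. Summing (4.04) and letting $\tau\to0$ proves (4.02). If $s>d$, there are consequently no blind measures at all.

Let $s=d$, and suppose $\mu$ is blind and carried by a level set of $\phi_{l_0}$. Its positive and negative parts each have mass $\frac12$. The largest mass $\alpha$ which $|\mu|$ gives to a point is less than $\frac12$. For otherwise one part is concentrated at a point, and the other, having the same raw marginals, equals it.

Take $\varepsilon$ so small that, in addition, every set of diameter $\varepsilon$ has $|\mu|$-measure at most $\alpha+\tau$. The level set meets at most one member of $\mathcal W_{l_0}$, so $|\mu|(W_{l_0})\le\alpha+\tau$. For the other $l$, (4.04) gives $|\mu|(W_l)\le\frac12+\tau$. Hence
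$$d\le(2d-1)(\tfrac12+\tau)+\alpha+\tau,$$
which is false for small $\tau$. ∎

The lower bounds need only four points. Write $x=(a,b)$, where $a$ is the first coordinate. Let $a\ne a'$, and let $b\ne b'$ have the same last coordinate $t$. The measure
$$\delta_{(a,b)}-\delta_{(a,b')}-\delta_{(a',b)}+\delta_{(a',b')}$$
is carried by $\{x_d=t\}$. It is blind provided that
$$\psi(a,b)=\psi(a,b'),\qquad\psi(a',b')=\psi(a',b).\tag{4.05}$$
By (1.04c), a continuous $\psi$ is inadequate if (4.05) can be solved for all $t$ in an interval.

**PROOF OF (1.05b).** For $s=0$ there is nothing to solve, so let $1\le s\le d-1$. Given a continuous map, take a small cube in $U$ on which it is close to a constant $c$. Inside this cube choose four points as above,
$$p=(a,b),\quad q=(a,b'),\quad p'=(a',b'),\quad q'=(a',b),$$
surrounded by disjoint closed cubes of half-width $\rho$. By Tietze's theorem there is a map $\psi^*$, close to the given one, with the following values. It equals $c$ on the cubes about $q$ and $q'$. On the cube about $p$ it equals $c$ plus the first $s$ coordinates of $x-p$, and likewise about $p'$.

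Suppose every coordinate of $\psi-\psi^*$ is at most $\rho/2$ in absolute value. Shift the last coordinate of all four points by any one amount in $[-\rho,\rho]$. Then displace the first $s$ coordinates of $p$ and $p'$ by $y,y'\in[-\rho,\rho]^s$. Since $s<d$, this does not affect the last coordinate. The points $q,q'$ determined by the new $p,p'$ stay in their cubes. Therefore
$$(y,y')\mapsto\big(y-\psi(p)+\psi(q),\ y'-\psi(p')+\psi(q')\big)$$
maps $[-\rho,\rho]^{2s}$ continuously into itself. Brouwer's theorem gives a fixed point, which solves (4.05). So a whole neighborhood of $\psi^*$ is inadequate. ∎

**PROOF OF (1.05c).** Take $a=0$ and $a'=1$, and fix any $t$. The map $b\mapsto(\psi(0,b),\psi(1,b))$ sends a cube of dimension $d-2>2s$ continuously into $\mathbb R^{2s}$. By invariance of domain it is not injective, so (4.05) has a solution. ∎

## 5. Smooth fictitious coordinates

Suppose $\psi$ is continuously differentiable on an open cube. Fixing $x_3,\dots,x_d$ leaves a square, and $x_d$ may be fixed anywhere in an interval. Thus (1.05d) follows from (1.04c) and the next proposition. The proposition is a dual form of a theorem on smooth superpositions due to Vitushkin and Henkin (1967). We give a short proof, using the compactness of conditional expectations as in Breiman and Friedman (1985).

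**(5.01) PROPOSITION.** *Let $q_1,\dots,q_m$ be continuously differentiable on a nonempty open subset of the plane, with $q_1(x)=x_1$. That set carries a nonzero finite signed measure whose image under every $q_j$ vanishes.*

**PROOF.** Shrink the open set until each gradient, and each Jacobian of a pair, vanishes either everywhere or nowhere. Discard the constant functions. If the Jacobian of two remaining functions vanishes, then locally one is a function of the other, and it too may be discarded. Adjoin a linear function $q_0$ in a new direction. We may then choose a closed disc $\Delta$ on a neighborhood of which every pair $(q_i,q_j)$, $i\ne j$, is a diffeomorphism.

Let $\lambda$ be the uniform distribution on $\Delta$. Under $\lambda$, let $p_i$ be the density of $q_i$, and $p_{ij}$ the density of $(q_i,q_j)$, which is bounded. Any value strictly between the extremes of $q_i$ is attained in the interior of $\Delta$, so $p_i$ is bounded away from 0 near that value. No point of $\Delta$ is extremal for both $q_i$ and $q_j$, for both gradients would be normal to the circle there. By compactness, $\max\{p_i(q_i),p_j(q_j)\}$ is bounded away from 0 on $\Delta$. Hence, for a constant $A$,
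$$\iint\frac{p_{ij}^2}{p_ip_j}\le A\int\Big(\frac1{p_i(q_i)}+\frac1{p_j(q_j)}\Big)d\lambda<\infty.$$
Let $L_j\subset L^2(\lambda)$ consist of the functions of $q_j$, and let $\Pi_j$ be the orthogonal projection onto $L_j$. The display shows that $\Pi_i\Pi_j$ is Hilbert–Schmidt for $i\ne j$.

Let $R:\bigoplus_{j\ge1}L_j\to L^2(\lambda)$ be summation. Then $R^*R$ is the identity plus a compact operator, so $R$ has closed range. If $R$ were onto, $RR^*=\sum_{j\ge1}\Pi_j$ would be invertible, and
$$\Pi_0=(RR^*)^{-1}\sum_{j\ge1}\Pi_j\Pi_0$$
would be compact. This is impossible, since $L_0$ is infinite dimensional. So some $f\ne0$ is orthogonal to every $L_j$ with $j\ge1$, and $f\,d\lambda$ is the required measure. ∎

## 6. Extensions

**(6.01) One more coordinate.** For $s=d+1$, a typical $\psi$ admits no blind measure. By (1.04a) it is adequate without (1.02), for example when $k=n^{5/8}$. Moreover, (4.02) says that the adjoint of the map $(g_l)\mapsto\sum_l g_l\circ\phi_l$ is bounded below, so that map is onto $C(U)$. Thus, for a typical $\psi$, every continuous function on $U$ has the form
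$$f(x)=\sum_{i=1}^dg_i(x_i)+\sum_{j=1}^{d+1}h_j(\psi_j(x))$$
with continuous $g_i$ and $h_j$. For $d\ge2$ the number $d+1$ is the least possible, by Sternfeld's theorem that such a representation needs $2d+1$ terms. Unlike Kolmogorov's inner functions, the $\psi_j$ are not required to be sums of functions of one variable.

**(6.02) Other degrees of regularity.** A single injective Borel coordinate is adequate, by (1.04a). Fridman (1967) showed that Kolmogorov's $2d+1$ inner functions may be taken Lipschitz. They admit no blind measure, so (1.05d) does not extend to Lipschitz maps.

**(6.03) Populations with densities.** If $F$ and $G$ are Lebesgue absolutely continuous, one typical continuous coordinate suffices. To see this, consider the real continuous $\psi$ which give disjoint images to the members of some finite family of compact sets with diameters below $1/m$ and total volume above $1-2^{-m}$. As in (4.03), these form a dense open set. By the Borel–Cantelli lemma, a $\psi$ lying in all these sets is injective on a Borel set of full volume, and (1.04a) applies to its graph over that set. The growth with $d$ in (1.05) is therefore due to singular populations.

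**(6.04) A fictitious coordinate can do harm.** Assume (1.02). The rule is efficient on the unit square, since each slice is a segment on which the other coordinate is injective. Now append the squared distance from the center. Each small circle about the center contains the vertices of a rectangle satisfying (4.05). By (1.04c), the rule is no longer efficient for every distribution.

**(6.05) What is not settled.** The number $d$ in (1.05) is exact for typical continuous systems. For specially constructed ones we have shown only that the least adequate number lies between $(d-2)/2$ and $d$. We also do not know whether (1.02) can be omitted from (1.04b).
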